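\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\DeclareMathOperator{\kl}{kl}

\title{The limits of robust estimation of a nonnegative mean\\
with bounded relative standard deviation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X$ be nonnegative, with relative standard deviation at most a known
constant $c$. An estimator of M.~Huber finds the mean of $X$ to relative error
$\epsilon$, with failure probability $\delta$, from about
$2c^2\epsilon^{-2}\ln(2/\delta)$ draws. When the draws come from a Markov chain,
each is only within some total variation distance $\eta$ of $X$. We determine how
robust to this error any estimator can be. For all $c$ and $\epsilon$ we find the
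exact set of tolerable $\eta$. As $\epsilon$ and $\epsilon/c^2$ tend to zero, the
threshold for $\gamma=\eta c^2/\epsilon^2$ tends to $2$. Huber's estimator can
fail at $\gamma=1$, and without nonnegativity every estimator can fail at
$\gamma=1/2$. For fixed $\gamma<2$, as $\epsilon$, $\epsilon/c^2$ and $\delta$ tend
to zero, the optimal number of draws is asymptotic to
$c^2\epsilon^{-2}\ln(1/\delta)/G(\gamma)$ for an explicit function $G$. The lower
bound covers sequential schemes, and a new $M$-estimator attains it. For fixed $c$
we also find the optimal constant without nonnegativity. It is the same at
$\gamma=0$ and strictly worse for $\gamma>0$.
\end{abstract}

\section{Introduction}

A randomized approximation algorithm for a quantity $\mu$ often has two parts.
The first is a random variable $X\ge 0$ with mean $\mu\in(0,\infty)$ and standard
deviation at most $c\mu$, where $c>0$ is known. Call such an $X$, or its law,
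\emph{admissible}. The second is a rule that turns draws from $X$ into an estimate
$\hat\mu$. The draws are the expensive part, so they are what we count.

In DNF counting~\cite{KL}, $X$ can be drawn exactly. For the volume of a convex
body~\cite{DFK} or a partition function~\cite{JS}, the draws come from a Markov
chain that is stopped after finitely many steps. A mixing time bound then says only
that each draw is close to $X$ in total variation. The following definition allows
for this. Throughout, $\epsilon,\delta\in(0,1)$.

\begin{definition}
A sequence $X_1,X_2,\ldots$ is an \emph{$\eta$-sampler} for $X$ if the law of each
$X_i$, given the earlier draws, is within total variation distance $\eta$ of the law
of $X$. A scheme reads the draws up to a stopping time $T$, possibly using
independent randomness, and returns $\hat\mu$. It is an \emph{$\eta$-tolerant
$(\epsilon,\delta)$-randomized approximation scheme} if
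\[
\bbP(|\hat\mu/\mu-1|>\epsilon)\le\delta
\]
for every admissible $X$ and every $\eta$-sampler for $X$. Its \emph{cost} is the
supremum of $\bbE[T]$ over these inputs. Write $N=N(c,\epsilon,\delta,\eta)$ for the
infimum of the cost over all such schemes, with $N=\infty$ if there are none.
\end{definition}

For independent exact draws the leading constant is known. Building on
Catoni~\cite{Cat}, M.~Huber~\cite{H1,H2} gave schemes with constant $2$, the
later of which uses
\begin{equation}\label{EQN:huber}
\left\lceil 2(c^2\epsilon^{-2}+1)(1-\epsilon^2)^{-1}\ln(2/\delta)\right\rceil
\end{equation}
draws. For additive error under a variance bound, van Parys and Zwart~\cite{PZ}
recently found the exact error exponent, again for exact draws.

When $\eta>0$, the order of the best error is known. For standard deviation
$\sigma$ and $n$ draws it is $\sigma(\sqrt\eta+\sqrt{\ln(1/\delta)/n})$; see Lugosi
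and Mendelson~\cite{LM}. Lee, McKelvie, Song and Valiant~\cite{LMSV} attain this
order with an estimator that has the optimal constant on clean data. The closest
work is that of Wang and Ramdas~\cite{WR}, who bound a Catoni-type statistic over a
total variation ball with explicit constants. To our knowledge, the optimal constant
has not been found when the two terms are comparable, and these results make no use
of $X\ge0$.

Sampler error does limit the estimator of~\cite{H2}. Suppose
$\epsilon^2/(c^2+\epsilon^2)<\eta<1$. Then some admissible two-point law puts mass
$1-\eta$ on a positive value $x<(1-\epsilon)\mu$, and the constant sequence
$x,x,\ldots$ is an $\eta$-sampler for it. On that input the estimator returns $x$
for every value of its tuning parameter, so it fails with probability one. This
raises two questions.
\begin{enumerate}
\item How large can $\eta$ be before every estimator fails?
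\item Below that point, how many draws are needed?
\end{enumerate}
The first has an exact answer.

\begin{theorem}\label{THM:threshold}
Let $\eta,\delta\in(0,1/2)$ and $s=\sqrt{2\eta/(1-2\eta)}$. Then $N<\infty$ if and
only if
\begin{equation}\label{EQN:threshold}
(1+\epsilon)(1-cs)>(1-\epsilon)(1+s\min\{c,s\}).
\end{equation}
\end{theorem}

For the second, set
\[
\gamma=\eta c^2/\epsilon^2,\qquad \tau=\epsilon(1+3/c^2).
\]
As $\tau\to0$, condition~\eqref{EQN:threshold} becomes $\gamma<2+O(\tau)$. For
$0\le\gamma<2$, with $[y]_+=\max\{y,0\}$, define
\begin{equation}\label{EQN:G}
G(\gamma)=\max_{0<\beta<1}\ \beta(1-\beta)\int_0^{1/2}
\left[4-\gamma-\gamma(1-\beta x)^{-1/\beta}\right]_+dx .
\end{equation}

\begin{theorem}\label{THM:main}
Suppose $0\le\gamma<2$.
\begin{enumerate}
\item[(a)] If $\tau<G(\gamma)$, there is an $\eta$-tolerant
$(\epsilon,\delta)$-randomized approximation scheme that always uses
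\[
\left\lceil\frac{c^2\epsilon^{-2}\ln(2/\delta)}{G(\gamma)-\tau}\right\rceil
\]
draws. It also satisfies $\bbP(\hat\mu>(1+\epsilon)\mu)\le\delta/2$ for every
$\eta$-sampler of every $X\ge0$ with mean $\mu\in(0,\infty)$, whatever the variance.
\item[(b)] There is an absolute constant $K$ such that if $\tau\le1/10$,
$\delta\le1/6$ and $L=\ln(1/(2\delta))$, then
\[
N\ge\frac{c^2\epsilon^{-2}L}{G(\gamma)+K(\tau+L^{-1/2})}.
\]
\end{enumerate}
Hence for fixed $\gamma$, as $\tau$ and $\delta$ tend to $0$ at any relative speed,
$N\sim c^2\epsilon^{-2}\ln(1/\delta)/G(\gamma)$.
\end{theorem}

The upper bounds in both theorems use a fixed sample size, and the lower bounds use
only independent, identically distributed (iid) draws. So neither adaptive stopping
nor dependence changes the answers.

Since $G(0)=1/2$, the constant $2$ of~\eqref{EQN:huber} reappears at $\eta=0$. That
constant does not depend on the assumption $X\ge0$. Once $\gamma>0$, the assumption
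matters at leading order. Let $N_\pm$ be defined as $N$ is, except that $X$ may take
negative values. We still require $\mu>0$.

\begin{theorem}\label{THM:signed}
If $\delta<1/2$ and $2\eta\ge\epsilon^2/(c^2+\epsilon^2)$, then $N_\pm=\infty$.
For fixed $c$ and fixed $\gamma\in[0,1/2)$, as $\epsilon,\delta\to0$,
\[
N_\pm\sim\frac{c^2\epsilon^{-2}\ln(1/\delta)}{G_\pm(\gamma)},\qquad
G_\pm(\gamma)=\begin{cases}1/2-3\gamma/2,&\gamma\le1/5,\\
1-2\sqrt{\gamma(1-\gamma)},&\gamma\ge1/5.\end{cases}
\]
\end{theorem}

So as $\tau\to0$, nonnegativity multiplies the tolerable error by four. For a
finite example take $\epsilon=0.1$ and $c=2$. Without nonnegativity no scheme works
beyond $\eta=0.00124\ldots$, and the estimator of~\cite{H2} fails on nonnegative
inputs beyond $0.00249\ldots$. The true threshold is $0.00382\ldots$.

Section~\ref{SEC:psi} builds the estimator of Theorem~\ref{THM:main}, and
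Section~\ref{SEC:lower} gives the matching lower bound. Sections~\ref{SEC:threshold}
and~\ref{SEC:signed} prove Theorems~\ref{THM:threshold} and~\ref{THM:signed}.
Section~\ref{SEC:computation} gives a closed form that is within $2.1\%$ of $G$, and
some numerical values.

\section{$\Psi$-estimators for nonnegative data}\label{SEC:psi}

Replacing negative draws by $0$ does not increase their distance from $X$, so assume
that all draws are nonnegative. Sampler error enters through one standard fact. If
$f$ takes values in an interval of length $R$, then
\begin{equation}\label{EQN:tv}
\big|\bbE[f(X_i)\mid X_1,\ldots,X_{i-1}]-\bbE[f(X)]\big|\le\eta R.
\end{equation}
If also $f\ge0$, repeated conditioning gives
\begin{equation}\label{EQN:product}
\bbE\Big[\prod_{i=1}^nf(X_i)\Big]\le\big(\bbE[f(X)]+\eta R\big)^n .
\end{equation}

We therefore want a weighted difference function with a small range. Those
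in~\cite{Cat,H2} are odd, and the variance bound is spent equally on the two tails.
Ours spends all of it on the lower tail, which allows the function to level off
sooner. For parameters $z,\theta>0$ and $\lambda\in(0,1)$, let
\[
d(u)=\ln(1+\min\{u,z\}),\qquad
\Psi(m)=\frac1n\sum_{i=1}^n d\big(\lambda(X_i/m-1)\big).
\]
Then $\Psi$ is nonincreasing in $m>0$, and $\Psi(m)\le0$ once $m\ge\max_iX_i$. The
estimate is
\begin{equation}\label{EQN:estimate}
\hat\mu=(1+\epsilon)\sup\{m>0:\Psi(m)\ge\theta\},\qquad\text{with }\sup\emptyset=0.
\end{equation}
The uncapped product $\prod_i(1+\lambda(X_i/m-1))$ is a familiar test statistic for
a nonnegative mean~\cite{Kap,WSR}. The ideas of capping a likelihood ratio and of
inverting the resulting test are due to P.\,J.~Huber~\cite{PJH1,PJH2}. What remains
is to find the right parameters.

Let $h_\beta(x)=(1-\beta x)^{-1/\beta}$, and let $F(\gamma,\beta)$ be the expression
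maximized in~\eqref{EQN:G}. Because $\ln h_\beta(x)=\sum_{j\ge1}\beta^{j-1}x^j/j$, the
function $h_\beta(x)$ increases in both $\beta$ and $x$, and it lies in $[1,2]$ for
$x\in[0,1/2]$. Hence the maximum is positive and is attained at some $\beta\le1/2$.
Also $G\le1/2$, and $G$ is Lipschitz with constant $3/8$.

For any $\beta\in(0,1)$, let $v$ be the largest $x\in(0,1/2]$ with
$4-\gamma-\gamma h_\beta(x)\ge0$, and put
\begin{equation}\label{EQN:parameters}
\alpha=1-\beta,\qquad k=\beta/\alpha,\qquad\omega=\alpha v,\qquad
z=(1-\beta v)^{-\alpha/\beta}-1 .
\end{equation}
Since $z=\alpha\int_0^vh_\beta(x)\,dx$,
\begin{equation}\label{EQN:F}
F(\gamma,\beta)=\beta\,[4\omega-\gamma(\omega+z)].
\end{equation}
For the rest of this section fix $\beta\le1/2$, so that $k\le1$.

\begin{lemma}\label{LEM:quadratic}
For $u\ge-\lambda$,
\[
e^{d(u)}\le1+u,\qquad e^{-kd(u)}\le1-ku+\frac{ku^2}{4\omega(1-\lambda)}.
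\]
\end{lemma}

\begin{proof}
The first inequality is immediate. For the second there are three cases.

If $u\ge z$, the left side is $(1+z)^{-k}=1-k\omega$. This is the minimum over all
$u$ of $1-ku+ku^2/(4\omega)$.

If $0\le u\le z$, Taylor's theorem gives $(1+u)^{-k}\le1-ku+k(k+1)u^2/2$. This
suffices, because $v\le1/2$ gives $(k+1)/2=1/(2\alpha)\le1/(4\omega)$.

If $-\lambda\le u<0$, expand $(1+u)^{-k}=\sum_{j\ge0}a_j|u|^j$. Here
$a_{j+1}/a_j=(k+j)/(j+1)\le1$. So the terms with $j\ge2$ sum to at most
$a_2u^2/(1-\lambda)$, and $a_2=k(k+1)/2\le k/(4\omega)$.
\end{proof}

Now set
\[
\rho=\frac{1+\epsilon}{1-\epsilon},\qquad S=c^2\rho^2+(\rho-1)^2,\qquad
\Lambda=\frac{2\omega(\rho-1)}{S},\qquad\lambda=\frac{\Lambda}{1+\Lambda}.
\]

\begin{lemma}\label{LEM:tails}
Let $A=\lambda(\rho-1)/2-\eta(\omega+\Lambda)$ and $B=\eta(z+\lambda)$. For any
$\eta$-sampler of an admissible $X$,
\[
\bbP(\hat\mu>(1+\epsilon)\mu)\le e^{-n(\theta-B)},\qquad
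\bbP(\hat\mu<(1-\epsilon)\mu)\le e^{-nk(A-\theta)}.
\]
The first bound does not require any bound on the variance.
\end{lemma}

\begin{proof}
The first event implies $\Psi(\mu)\ge\theta$. With $u=\lambda(X/\mu-1)$, the variable
$e^{d(u)}$ lies in $[1-\lambda,1+z]$ and has mean at most $1+\bbE[u]=1$.
By~\eqref{EQN:product}, $\bbE[e^{n\Psi(\mu)}]\le(1+B)^n\le e^{nB}$. Markov's inequality
gives the first bound.

The second event implies $\Psi(\mu/\rho)<\theta$. With $u=\lambda(\rho X/\mu-1)$ we
have $\bbE[u]=\lambda(\rho-1)$ and $\bbE[u^2]\le\lambda^2S$. As
$\lambda/(1-\lambda)=\Lambda$, Lemma~\ref{LEM:quadratic} gives
\[
\bbE[e^{-kd(u)}]\le1-k\lambda(\rho-1)+\frac{k\lambda\Lambda S}{4\omega}
=1-\frac{k\lambda(\rho-1)}2 .
\]
The variable $e^{-kd(u)}$ lies between $1-k\omega$ and
$(1+\Lambda)^k\le1+k\Lambda$. By~\eqref{EQN:product},
$\bbE[e^{-nk\Psi(\mu/\rho)}]\le(1-kA)^n\le e^{-nkA}$. Apply Markov's inequality again.
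\end{proof}

The choice $\theta=\beta A+\alpha B$ balances the tails: both bounds become $e^{-ng}$,
where $g=\beta(A-B)$. Note that $\theta=B+g$ is positive whenever $g$ is.

\begin{lemma}\label{LEM:gap}
$g\ge(\epsilon^2/c^2)\,(F(\gamma,\beta)-\tau)$.
\end{lemma}

\begin{proof}
Using $\omega\le1/2$,
\[
\frac{\lambda(\rho-1)}2
=\frac{4\omega\epsilon^2}{c^2(1+\epsilon)^2+4\epsilon^2+4\omega\epsilon(1-\epsilon)}
\ge\frac{4\omega\epsilon^2/c^2}{(1+\epsilon)(1+\epsilon+2\epsilon/c^2)}
\ge\frac{4\omega\epsilon^2}{c^2}\Big(1-2\epsilon-\frac{2\epsilon}{c^2}\Big).
\]
Also $\lambda\le\Lambda\le4\omega\epsilon/c^2$. Together with~\eqref{EQN:F}, these give
\[
gc^2/\epsilon^2\ge F(\gamma,\beta)-8\beta\omega\big(\epsilon+(1+\gamma)\epsilon/c^2\big).
\]
Finally, $\beta\omega=\alpha\beta v\le1/8$ and $\gamma<2$.
\end{proof}

Taking $\beta$ to be a maximizer in~\eqref{EQN:G} proves Theorem~\ref{THM:main}(a).

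\section{A matching lower bound}\label{SEC:lower}

We construct two admissible laws whose means are too far apart to share an estimate,
and samplers for them that are hard to tell apart. The following lemma, which is
Hoeffding's argument~\cite{Hoe}, turns such a pair into a bound on $\bbE[T]$.

\begin{lemma}\label{LEM:hoeffding}
Let $Q,Q_0,Q_1$ have the same finite support. Suppose that for $j=0,1$, the variable
$\ln(dQ/dQ_j)$ has mean at most $D$ and second moment at most $V$ under $Q$. Suppose a
scheme returns a value in a set $H$ with probability at most $\delta$ on iid draws
from $Q_0$, and a value outside $H$ with probability at most $\delta$ on iid draws
from $Q_1$. If $\bbE_Q[T]<\infty$, then
\[
D\,\bbE_Q[T]+2\sqrt{V\,\bbE_Q[T]}\ge\ln(1/(2\delta)).
\]
\end{lemma}

\begin{proof}
Let $L_j$ be the sum of $\ln(dQ/dQ_j)$ over the first $T$ draws, and let $D_j\le D$ be
the mean of one term. By a change of measure and Jensen's inequality,
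\[
2\delta\ge\bbE_Q\big[e^{-\max\{L_0,L_1\}}\big]\ge\exp\big(-\bbE_Q[\max\{L_0,L_1\}]\big).
\]
Now $\max\{L_0,L_1\}\le DT+|L_0-D_0T|+|L_1-D_1T|$. Wald's second identity gives
$\bbE_Q[(L_j-D_jT)^2]\le V\bbE_Q[T]$, and the Cauchy--Schwarz inequality finishes the
proof.
\end{proof}

Our laws divide the variance into two parts. A fraction $w$ goes to a coin whose bias
differs slightly between the two laws. The rest goes to a rare large value that only
one of the laws can take. One sampler adds mass $\eta$ at that value and the other
removes mass $\eta$, which leaves a likelihood ratio $\ell$ there. The next lemma
selects $w$ and $\ell$.

\begin{lemma}\label{LEM:saddle}
For $0\le\gamma<2$ there exist $\ell\in[1,2]$ and $\alpha=1-\beta\in(0,1)$ such that
$w=1-\gamma(1+\ell)/4$ is nonnegative and
\begin{equation}\label{EQN:saddle}
2w\alpha^2+\gamma(\alpha\ell^\alpha\ln\ell-\ell^\alpha+1)
=2w\beta^2+\gamma(-\beta\ell^\alpha\ln\ell-\ell^\alpha+\ell)\le G(\gamma).
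\end{equation}
\end{lemma}

\begin{proof}
Let $I$ be the nonempty closed interval of those $\ell\in[1,2]$ for which $w\ge0$. On
$I\times[0,1]$ define
\[
C(\ell,\alpha)=2w\alpha\beta+\gamma(\beta+\alpha\ell-\ell^\alpha).
\]
This function is continuous, convex in $\ell$ and concave in $\alpha$. It vanishes at
$\alpha=0$ and $\alpha=1$.

For $\alpha\in(0,1)$, take $v,\omega,z$ as in~\eqref{EQN:parameters} and let
$\ell=h_\beta(v)$. By the definition of $v$ we have $\ell\in I$, and either $v=1/2$ or
$w=0$. In both cases $2w\alpha\beta=4wv\alpha\beta=\beta\omega(4-\gamma-\gamma\ell)$.
Moreover $\ell^\alpha=1+z=\ell(1-\beta v)$, which gives
$\beta+\alpha\ell-\ell^\alpha=\beta(\omega\ell-z)$. So by~\eqref{EQN:F},
$C(\ell,\alpha)=F(\gamma,\beta)\le G(\gamma)$.

Thus $\max_\alpha\min_\ell C\le G(\gamma)$. By the minimax theorem for continuous
convex-concave functions on compact intervals, a single $\ell\in I$ has
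$\max_\alpha C(\ell,\alpha)\le G(\gamma)$. For this $\ell$ the maximum is attained at
an interior $\alpha$, where $\partial_\alpha C=0$. The two expressions
in~\eqref{EQN:saddle} are $C-\alpha\,\partial_\alpha C$ and
$C+\beta\,\partial_\alpha C$.
\end{proof}

From here to the end of the section, $\tau\le1/10$ and the constants in $O(\cdot)$ are
absolute. To leave some room, put
\[
\epsilon'=(1+2\tau)\epsilon,\qquad r=(\epsilon'/c)^2,\qquad\gamma'=\eta/r,\qquad
J=c^2/(2\epsilon').
\]
Then $\epsilon'\le1.2\tau$, $\epsilon'/c^2\le0.4\tau$ and $J>c^2$. Since
$\epsilon\cdot3\epsilon/c^2\le\tau^2/4$, we also have $4r\le\tau^2/2$. Take
$\ell,\alpha,w$ from Lemma~\ref{LEM:saddle} applied to $\gamma'$.

For $0\le t\le2\epsilon'$, let $B_t$ be the law with masses
\[
w\,\frac{c^2-t}{1+c^2}\ \text{ at }0,\qquad 1-w\ \text{ at }1,\qquad
w\,\frac{1+t}{1+c^2}\ \text{ at }1+c^2 .
\]
Let $M(t,p)$ be the law that gives $1+J$ with probability $p$, and a draw from $B_t$
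otherwise. Define
\begin{align*}
P_0&=M(0,0),& Q_0&=M(0,\eta),& Q&=M(2\alpha\epsilon',\eta\ell^\alpha),\\
P_1&=M(2\epsilon',\eta(1+\ell)),& Q_1&=M(2\epsilon',\eta\ell).
\end{align*}
The total variation distance between $P_j$ and $Q_j$ is $\eta$, so iid draws from $Q_j$
form an $\eta$-sampler for $P_j$.

\begin{lemma}\label{LEM:admissible}
All five laws are admissible. The mean of $P_0$ is $1$, and the mean of $P_1$ exceeds
$\rho$.
\end{lemma}

\begin{proof}
Under $B_t$ the mean is $1+wt$, and
$\bbE[(X-1)^2]=w(c^2+t(c^2-1))\le wc^2(1+t)$. All five laws have
$p\le\eta(1+\ell)=4(1-w)r\le\tau^2/2$, and so $pJ^2\le(1-w)c^2$. Hence each has variance
at most $c^2(1+wt)$ and mean at least $1+wt/2$, and is admissible.

For $P_1$ we have $pJ=2\epsilon'(1-w)$, so its mean is at least
$1+2\epsilon'(1-\tau^2/2)$. This exceeds $\rho=1+2\epsilon/(1-\epsilon)$ because
$\epsilon\le\tau$ and $(1+2\tau)(1-\tau^2/2)(1-\tau)>1$.
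\end{proof}

\begin{lemma}\label{LEM:divergence}
For $j=0,1$, the variable $\ln(dQ/dQ_j)$ has mean at most
$(\epsilon^2/c^2)(G(\gamma)+O(\tau))$ and second moment $O(\epsilon^2/c^2)$ under $Q$.
\end{lemma}

\begin{proof}
Write $Q=M(t,p)$ and $Q_j=M(t_j,p_j)$, and let $\kl$ be the relative entropy between
Bernoulli laws. The mean in question is
\[
\kl(p,p_j)+(1-p)\,w\,\kl\Big(\frac{1+t}{1+c^2},\frac{1+t_j}{1+c^2}\Big).
\]
The first term is $p\ln(p/p_j)-p+p_j+O(r^2)$, and is absent if $\eta=0$. By Taylor's
theorem, for some $t^*$ between $t$ and $t_j$ the last relative entropy equals
\[
\frac{(t-t_j)^2}{2(1+t^*)(c^2-t^*)}=\frac{(t-t_j)^2}{2c^2}\,(1+O(\tau)).
\]
So up to an error $O(r\tau)$, the two means are $r$ times the two expressions
in~\eqref{EQN:saddle} for $\gamma'$. Since $r=(1+O(\tau))\epsilon^2/c^2$ and
$G(\gamma')=G(\gamma)+O(\tau)$, the first claim follows.

For the second moment, consider the four atoms. At $1+J$ the logarithm is at most
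$\ln2$ in absolute value, and the mass is $O(r)$. At the other three it contains the
term $\ln((1-p)/(1-p_j))=O(r)$. At $1+c^2$ there is a further term $O(\epsilon)$, and
the mass is $O(c^{-2})$. At $0$ there is a further term $O(\epsilon/c^2)$, and the mass
is at most $c^2$. Each contribution is $O(\epsilon^2/c^2)$.
\end{proof}

Now take any $\eta$-tolerant scheme of finite cost. By Lemma~\ref{LEM:admissible},
Lemma~\ref{LEM:hoeffding} applies with $H=(1+\epsilon,\infty)$. So
$y=\bbE_Q[T]\,\epsilon^2/c^2$ satisfies
\[
y\,(G(\gamma)+O(\tau))+O(\sqrt y)\ge L>1 .
\]
This forces $L=O(y)$, and hence $\sqrt y=O(yL^{-1/2})$. Since $Q$ is admissible,
$\bbE_Q[T]$ is at most the cost of the scheme. This proves
Theorem~\ref{THM:main}(b).

\section{The largest tolerable error}\label{SEC:threshold}

Estimation breaks down when two laws with distant means are within $2\eta$ of each
other, a principle that goes back at least to Donoho and Liu~\cite{DL}. On the whole
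line, Nishiyama~\cite{Nis} found the least total variation distance between laws with
given means and variances. The extremal pair below has the same form as his, adjusted
so that its lowest atom is nonnegative.

\begin{lemma}\label{LEM:impossible}
If $\eta,\delta\in(0,1/2)$ and~\eqref{EQN:threshold} fails, then $N=\infty$.
\end{lemma}

\begin{proof}
Take $t\in(2\eta,1)$, and let $s'=\sqrt{t/(1-t)}>s$ and $c_0=\min\{c,s'\}$. Then
$(1+\epsilon)(1-cs')<(1-\epsilon)(1+c_0s')$. Choose $c_1\in(0,c]$ with $c_1s'<1$ so
that this inequality still holds with $c_1$ in place of $c$. Put
$\mu_0=1/(1+c_0s')$ and $\mu_1=1/(1-c_1s')$. Then
$(1+\epsilon)\mu_0<(1-\epsilon)\mu_1$.

Let $P_0$ and $P_1$ both have mass $1-t$ at $1$. Place the remaining mass of $P_0$ at
$\mu_0(1-c_0/s')\ge0$, and that of $P_1$ at $\mu_1(1+c_1/s')$. Then $P_j$ has mean
$\mu_j$ and standard deviation $c_j\mu_j$, so it is admissible. Form $Q_j$ from $P_j$
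by moving mass $\eta$ from its own outer atom to that of $P_{1-j}$. The distance
between $Q_0$ and $Q_1$ is $t-2\eta$.

Run a scheme of cost $N'<\infty$ on maximally coupled iid draws from $Q_0$ and $Q_1$,
with the same internal randomness. The two runs differ with probability at most
$(t-2\eta)N'$. If they agree, at least one of them fails. So
$1\le2\delta+(t-2\eta)N'$, which is false for $t$ close to $2\eta$.
\end{proof}

\begin{lemma}\label{LEM:possible}
If $\eta\in(0,1/2)$ and~\eqref{EQN:threshold} holds, then for every $\delta$ some fixed
number of draws suffices.
\end{lemma}

\begin{proof}
Let $t=2\eta$, $\mu_0=1/(1+\epsilon)$ and $\mu_1=1/(1-\epsilon)$.
Condition~\eqref{EQN:threshold} says that
\[
m_0=\mu_0(1+s\min\{c,s\})\quad\text{is less than}\quad m_1=\mu_1(1-cs).
\]
Put $b=\mu_1+c\mu_1(1/s-s)/2$. Put $a=0$ if $s\le c$, and
$a=\mu_0-c\mu_0(1/s-s)/2$ otherwise. Then $a<m_0<m_1<b$. Let
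$\phi(y)=\min\{\max\{y,a\},b\}$.

Suppose $Y$ is admissible with mean $\mu_1$. The Cauchy--Schwarz inequality gives
Scarf's bound~\cite{Sca}
\[
\bbE[Y-b]_+=\tfrac12\big(\bbE|Y-b|+\mu_1-b\big)\le c\mu_1s/2 .
\]
Using $t/s=(1-t)s$, we get $\bbE[\phi(Y)]\ge\mu_1-c\mu_1s/2=tb+(1-t)m_1$.

Suppose instead that $Y$ is admissible with mean $\mu_0$. Then
$\bbE[\phi(Y)]\le ta+(1-t)m_0$. For $s>c$ this is the mirror image of the last
argument. For $s\le c$ the right side is $\mu_0$, and $\phi(Y)\le Y$ because $Y\ge0$.

Let $\theta_j=\eta(a+b)+(1-t)m_j$, so that $\theta_0<\theta_1$. By~\eqref{EQN:tv}, the
conditional mean of $\phi(X_i/m)$ is at most $\theta_0$ when $m=(1+\epsilon)\mu$, and
at least $\theta_1$ when $m=(1-\epsilon)\mu$. Return
\[
\hat\mu=\sup\Big\{m>0:\frac1n\sum_{i=1}^n\phi(X_i/m)\ge\frac{\theta_0+\theta_1}2\Big\},
\]
which is finite because $\phi(0)\le\theta_0$. The sum is nonincreasing in $m$, so the
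Azuma--Hoeffding inequality bounds the failure probability by
$2\exp(-n(\theta_1-\theta_0)^2/(2(b-a)^2))$.
\end{proof}

The two lemmas give Theorem~\ref{THM:threshold}. For small $\tau$, the critical $s$ is
the positive root of $(1-\epsilon)s^2+(1+\epsilon)cs=2\epsilon$. This root is
$(2\epsilon/c)(1+O(\tau))<c$, and so the critical $\gamma$ is $2+O(\tau)$.

\section{Dropping nonnegativity}\label{SEC:signed}

If negative values are allowed, the proof of Lemma~\ref{LEM:impossible} works with
$c_0=c$. It shows that $N_\pm=\infty$ when $\epsilon=cs$, that is, when
$2\eta=\epsilon^2/(c^2+\epsilon^2)$, and hence for all larger $\eta$. For the rest of
Theorem~\ref{THM:signed}, fix $c$, $\gamma\in[0,1/2)$ and a small $\xi>0$. We first let
$\epsilon,\delta\to0$, and then let $\xi\to0$.

\subsection{The lower bound}

The construction of Section~\ref{SEC:lower} can now use a rare value on each side. Put
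\[
c'=(1-\xi)c,\quad\epsilon'=(1+\xi)\epsilon,\quad r=(\epsilon'/c')^2,\quad
\gamma'=\eta/r,\quad J=(c')^2/\epsilon'.
\]
Let $\ell=4$ if $\gamma'\le1/5$ and $\ell=1/\gamma'-1$ otherwise, and let
$w=1-\gamma'(1+\ell)\ge0$. Build $B_t$ with $c'$ in place of $c$. Let $M(t,p,q)$ give
$1+J$ with probability $p$, give $1-J$ with probability $q$, and otherwise follow
$B_t$. Take
\begin{align*}
P_0&=M(0,0,\eta(1+\ell)),& Q_0&=M(0,\eta,\eta\ell),&
Q&=M(\epsilon',\eta\sqrt\ell,\eta\sqrt\ell),\\
P_1&=M(2\epsilon',\eta(1+\ell),0),& Q_1&=M(2\epsilon',\eta\ell,\eta).
\end{align*}
Again $Q_j$ is within $\eta$ of $P_j$. Each law has mean $1+O(\epsilon)$ and
$(p+q)J^2\le(1-w)(c')^2$. So each has variance at most $(c')^2(1+2\epsilon')$, and
relative standard deviation at most $c$ for small $\epsilon$. The means of $P_0$ and
$P_1$ differ by $2\epsilon'(1+o(1))$, so their ratio eventually exceeds $\rho$.

Expand as in Lemma~\ref{LEM:divergence}. In the mean of $\ln(dQ/dQ_j)$ under $Q$, the
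coin contributes $rw/2+o(r)$. The logarithmic terms from the two rare values cancel,
leaving $\eta(1+\ell-2\sqrt\ell)+O(r^2)$. The total is
\[
r\,\big[w/2+\gamma'(\sqrt\ell-1)^2+o(1)\big]=r\,[G_\pm(\gamma')+o(1)].
\]
The second moments are $O(r)$ as before, since $1\le\ell\le4$.
Lemma~\ref{LEM:hoeffding} and the continuity of $G_\pm$ give the lower bound.

\subsection{The upper bound}

First find the scale. Given the past, a block of $b=\lceil16c^2/\xi^2\rceil$ draws is
within $b\eta$ of an exact iid block in total variation. By Chebyshev's inequality, for
small $\epsilon$ its average misses $\mu$ by more than $\xi\mu$ with conditional
probability at most $1/16+b\eta\le1/8$. By the Azuma--Hoeffding inequality, the median
$m$ of $O(\ln(1/\delta))$ block averages has $|m/\mu-1|\le\xi$ with probability at
least $1-\delta/2$. This stage takes a negligible share of the draws. When it succeeds,
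\[
\Delta=\epsilon m/(1+\xi)\le\epsilon\mu,\qquad\sigma=cm/(1-\xi)\ge c\mu .
\]

Let $v=\min\{1/2,\,1-\sqrt{\gamma/(1-\gamma)}\}$ and $U(u)=1+u+u^2/(4v)$. Let $d_\pm$
be the odd, nondecreasing function that equals $\ln U(\max\{u,-2v\})$ for $u\le0$. The
minimum of $U$ is $U(-2v)=1-v$, and $U(u)U(-u)\ge1$ because $v\le1/2$. Therefore
$e^{d_\pm}\le U$ everywhere, and $e^{d_\pm}$ takes values in $[1-v,1/(1-v)]$.

With $n$ further draws and $\lambda=2v\Delta/(\sigma^2+\Delta^2)$, return the least
zero of $x\mapsto\sum_id_\pm(\lambda(X_i-x))$. We have
$\bbE[U(\lambda(X-\mu-\Delta))]\le1-v\Delta^2/(\sigma^2+\Delta^2)$. By~\eqref{EQN:product}
and Markov's inequality, the output exceeds $\mu+\Delta$ with probability at most
$e^{-ng}$, where
\[
g=\frac{v\Delta^2}{\sigma^2+\Delta^2}-\eta\Big(v+\frac v{1-v}\Big).
\]
The other tail is symmetric. The number $g$ does not depend on $m$, and in our double
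limit $gc^2/\epsilon^2$ tends to $v-\gamma(v+v/(1-v))=G_\pm(\gamma)$. Taking
$n=\lceil\ln(4/\delta)/g\rceil$ completes the proof of Theorem~\ref{THM:signed}.

For $v=1/2$, the function $d_\pm$ is Catoni's narrowest influence function~\cite{Cat},
and the resulting penalty $3\eta/2$ is that of Wang and Ramdas~\cite{WR}. The lower
bound shows that on the whole line this penalty is optimal for $\gamma\le1/5$.

\section{Computation}\label{SEC:computation}

The supremum in~\eqref{EQN:estimate} can be located by bisection on $[0,\max_iX_i]$,
with $O(n)$ operations per step. The maximization over $\beta$ can be skipped at little
cost. Section~\ref{SEC:psi} applies with $\beta=1/2$, and then gives
Theorem~\ref{THM:main}(a) with $G$ replaced by
\[
G_0(\gamma)=F(\gamma,1/2)=\begin{cases}1/2-7\gamma/24,&0\le\gamma\le36/25,\\
2-\sqrt{\gamma(4-\gamma)},&36/25\le\gamma<2.\end{cases}
\]
In the first range the cap is simply $z=1/3$, and $\lambda\sim\epsilon/c^2$ as
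$\tau\to0$.

\begin{lemma}\label{LEM:closed}
For $0\le\gamma<2$, $\ G_0(\gamma)\le G(\gamma)\le1.021\,G_0(\gamma)$.
\end{lemma}

\begin{proof}
The first inequality holds by definition. The substitution $\ell=h_\beta(x)$ gives
\[
F(\gamma,\beta)=\beta(1-\beta)\int_1^{h_\beta(1/2)}
[4-\gamma-\gamma\ell]_+\,\ell^{-1-\beta}\,d\ell .
\]
For $\beta=1/2-y$ with $y\ge0$, the upper limit is at most $h_{1/2}(1/2)=16/9$. Hence
\[
F(\gamma,\beta)/G_0(\gamma)\le(1-4y^2)(16/9)^y\le\exp\big(\ln^2(16/9)/16\big)<1.021 .
\qedhere
\]
\end{proof}

Since $G_\pm$ is convex and tends to $0$ at $1/2$, for $0<\gamma<1/2$ we have
$G_\pm(\gamma)\le1/2-\gamma<G_0(\gamma)$. So nonnegativity lowers the leading constant
for every positive $\gamma<2$. Table~\ref{TBL:constants} shows by how much.

\begin{table}[ht]
\centering
\caption{The constant in front of $c^2\epsilon^{-2}\ln(1/\delta)$. The row for
$X\ge0$ is attainable and within $2.1\%$ of optimal. The row for real $X$ is optimal.}
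\label{TBL:constants}
\medskip
\begin{tabular}{lccccccc}
\toprule
$\gamma$ & 0 & 0.1 & 0.2 & 0.4 & 1 & 1.44 & 1.9\\
\midrule
$X\ge0$: $1/G_0$ & 2 & 2.12 & 2.26 & 2.61 & 4.8 & 12.5 & 400\\
real $X$: $1/G_\pm$ & 2 & 2.86 & 5 & 49.5 & $\infty$ & $\infty$ & $\infty$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

For a nonnegative variable with known bound $c$, condition~\eqref{EQN:threshold} says
exactly how accurate the sampler must be. For fixed $\gamma<2$, as $\tau$ and $\delta$
tend to zero, a capped logarithm attains the best leading constant among all schemes,
including sequential ones. Its guarantee against overestimating survives even if $c$ is
wrong or the variance is infinite.

The sample size has been determined to leading order only. At $\eta=0$ the nuisance
factor in Theorem~\ref{THM:main}(a) is first order in $\epsilon$,
so~\eqref{EQN:huber} remains the better bound for exact samplers. The best nuisance
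factor for $\eta>0$ is open.

\end{document}
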